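\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem*{thm}{Theorem}
\newtheorem*{corollary}{Corollary}
\newtheorem*{proposition}{Proposition}
\newtheorem*{lemma}{Lemma}

\begin{document}

\title[]{Information hidden in the Fiedler vector: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract} We consider the second eigenvector of the adjacency matrix in a stochastic block model with two clusters. DePavia \& Steinerberger showed that, up to an error of size $n^{-1+\varepsilon_0}$, its entries record how many more neighbors a vertex has inside its cluster than outside. We give a short proof by checking directly that the vector of these differences nearly solves the eigenvalue equation. One application of Hoeffding's inequality supplies all the probabilistic input. No sharp bound on the norm of a random matrix is needed, nor any preliminary estimate on the eigenvectors. The error improves to $\sqrt{\log n}/n$.
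\end{abstract}

\maketitle

\section{Introduction}
\subsection{Introduction.}
This note is about the size of the entries in the eigenvector used for spectral clustering. Suppose a random graph on $n$ vertices has two clusters of equal size, labeled by $\mathbf{g} \in \{-1,1\}^n$, and that edges appear with probability $p$ inside a cluster and with probability $q<p$ across. The second eigenvector $\mathbf{v_2}$ of the adjacency matrix $A$ is then close to $\mathbf{g}/\sqrt{n}$, which is why its signs find the clusters.

DePavia \& Steinerberger \cite{ds} proved that the difference $\mathbf{v_2} - \mathbf{g}/\sqrt{n}$ has a combinatorial meaning as well. It is governed by $A\mathbf{g}$, whose $i$-th entry counts the neighbors of $i$ in the first cluster minus those in the second. We prove their theorem from scratch in about a page.

\subsection{The Main Idea.}
The usual approach first shows that $\mathbf{v_2}$ is close to $\mathbf{g}/\sqrt{n}$ and then studies the difference. We start from the answer instead.

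\begin{quote}
\textit{An Informal Principle.} The vector $A\mathbf{g}$ is a much better approximate eigenvector than $\mathbf{g}$, and this can be verified one entry at a time.
\end{quote}

Let $R$ be $A$ minus the matrix of edge probabilities and let $\mu = (p-q)n/2$. Then $(A - \mu)\mathbf{g} = R\mathbf{g}$, and multiplying by $A$ gives
\begin{equation}\label{eq:key}
(A - \mu)\, A\mathbf{g} = AR\mathbf{g}.
\end{equation}
Once the edges at the vertex $i$ are frozen, the $i$-th entry on the right is essentially a sum of $\sim n^2$ independent, bounded, centered terms, so it has size $\sim n$. The entries of $A\mathbf{g}$ have size $\sim n$ too. After normalization, $A\mathbf{g}$ therefore solves the eigenvalue equation up to an error $\sim 1$. All eigenvalues but one are at distance $\sim n$ from $\mu$, so the angle between $A\mathbf{g}$ and $\mathbf{v_2}$ is at most about $1/n$. This is the theorem.

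\subsection{Related results.}
The proof in \cite{ds} rests on three estimates:
\begin{enumerate}
\item[(a)] the random matrix bound $\|R\| \lesssim \sqrt{n}$;
\item[(b)] approximations of the first two eigenvectors to accuracy $n^{-1/2}$, obtained from (a) and the Davis--Kahan theorem \cite{dk};
\item[(c)] the near-orthogonality of $\mathbf{v_2} - \mathbf{g}/\sqrt{n}$ to the first eigenvector.
\end{enumerate}
Most of the work goes into (c), which is a five-term comparison of Rayleigh quotients.

The shortest earlier route that we know is to adapt the analysis of random dot product graphs by Athreya, Lyzinski, Marchette, Priebe, Sussman \& Tang \cite{ath}. They compare an eigenvector with one step of the power method (Proposition 3.8 there, for rank one). They quote versions of (a) and (b) (Proposition 4.5) and deduce a version of (c) (Lemma 4.7) by a short argument that they credit to Sarkar \& Bickel \cite{sb}. Entrywise expansions in far more general models are due to Abbe, Fan, Wang \& Zhong \cite{afwz} and Cape, Tang \& Priebe \cite{ctp}; these also build on versions of (a) and (b). The proof below uses none of (a), (b), (c). It only needs $\|R\|$ to be at most a small multiple of $n$, which comes from the same lemma that controls \eqref{eq:key}, and the first eigenvector requires no separate treatment.

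The individual ingredients are classical. The use of row sums to study the top of the spectrum goes back to F\"uredi \& Koml\'os \cite{fk}; see also Mitra \cite{mitra}. Freezing a row is a very simple instance of the leave-one-out method, as used in \cite{afwz}. Bounding a matrix through the entries of one of its powers is standard; see Rohe, Chatterjee \& Yu \cite{rcy} for block models. The step from a small residual to a nearby eigenvector is textbook material \cite{parlett} and is the elementary one-vector case of \cite{dk}. Our contribution is the observation that applying this step to $A\mathbf{g}$, with the residual estimated entry by entry, is all that the theorem requires.

\section{Results}

\subsection{Stochastic Block Model.}
Fix $0<q<p<1$. Let $n$ be even and let $\mathbf{g} \in \{-1,1\}^n$ have $n/2$ entries of each sign. In $G(n,p,q)$, each pair of distinct vertices $k,l$ is joined independently, with probability $p$ if $g_k = g_l$ and $q$ otherwise. We write $\lambda_1 \geq \dots \geq \lambda_n$ for the eigenvalues of the adjacency matrix $A$ and set $\mu = (p-q)n/2$. As in \cite[\S 4.2]{ds}, the eigenvector belonging to $\lambda_2$ is scaled so that
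$$ \mathbf{v_2} = \frac{\mathbf{g}}{\sqrt{n}} + \mathbf{e_2} \qquad \mbox{with} \qquad \langle \mathbf{e_2}, \mathbf{g} \rangle = 0.$$
It is part of the Theorem that $\lambda_2$ is simple and that this scaling is possible. Throughout, $\|\cdot\|$ is the Euclidean norm or the operator norm. Constants in $\lesssim$ and $\mathcal{O}(\cdot)$ depend only on $p$ and $q$ unless we say otherwise.

\subsection{The Main Result.}
We prove the theorem of \cite{ds} in a quantitative form.

\begin{thm}[Hidden Information, after \cite{ds}]
There is $c = c(p,q)>0$ such that, whenever $1 \leq t \leq cn$, with probability at least $1 - 4n^2e^{-t^2}$ we have $|\lambda_2 - \mu| \lesssim t$ and
$$ \mathbf{e_2} = \frac{2}{(p-q)n^{3/2}} \left( A\mathbf{g} - \lambda_2 \mathbf{g} \right) + \mathbf{error}, \qquad \mbox{where} \quad \|\mathbf{error}\| \lesssim \frac{t}{n}.$$
The same holds for $\mathbf{e_2} = \mathbf{v_2} - \mathbf{g}/\sqrt{n}$ if $\mathbf{v_2}$ is instead the unit eigenvector with $\langle \mathbf{v_2}, \mathbf{g} \rangle > 0$.
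\end{thm}

To recover the original statement, let $0 < \varepsilon_0 < 1$ (larger values only weaken it) and take $t = 2n^{\varepsilon_0}$. For large $n$ this gives
\begin{equation}\label{eq:original}
\|\mathbf{error}\| \lesssim n^{-1+\varepsilon_0} \qquad \mbox{with probability at least} \quad 1 - \exp(-n^{2\varepsilon_0}).
\end{equation}
The choice $t = 2\sqrt{\log n}$ gives $\|\mathbf{error}\| \lesssim \sqrt{\log n}/n$ with probability at least $1 - 4n^{-2}$.

\subsection{Some Implications.}
Since $|\lambda_2 - \mu| \lesssim t$, we may replace $\lambda_2$ by $\mu$ in the expansion. In other words, the term called the global shift in \cite{ds} can be absorbed in the error. The error is also small enough to control individual entries.

\begin{corollary}
For large $n$, with probability at least $1 - 5n^{-2}$,
$$ \left\| \mathbf{v_2} - \frac{\mathbf{g}}{\sqrt{n}} \right\|_{\infty} \lesssim \frac{\sqrt{\log n}}{n}.$$
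\end{corollary}

The rate $(\log n)/n$ conjectured in \cite[\S 2.3]{ds} is thus slightly too large. For a systematic treatment of entrywise bounds we refer to \cite{afwz, ctp}.

Finally, a remark following the theorem in \cite{ds} describes the failure probability as exponentially small in $n$. By \eqref{eq:original}, this is true for $\varepsilon_0 \geq 1/2$. For smaller $\varepsilon_0$ it has to be read as exponentially small in a power of $n$, because the power in \eqref{eq:original} cannot be improved.

\begin{proposition}
Let $0 < \varepsilon_0 < 1/2$ and $K>0$. There is $C = C(p,q,K)$ such that, for large $n$, the bound $\|\mathbf{error}\| \leq Kn^{-1+\varepsilon_0}$ fails with probability at least $\exp(-Cn^{2\varepsilon_0})$.
\end{proposition}

The proof of the Theorem occupies \S\S\ref{ssec:prelim}--\ref{ssec:main} and does not use these two complements.

\section{Proof of the Theorem}

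\subsection{Preliminaries.}\label{ssec:prelim}
With $\mathbf{1} = (1,\dots,1)$, write
$$ A = D + R, \qquad \mbox{where} \qquad D = \frac{p+q}{2}\, \mathbf{1}\mathbf{1}^T + \frac{p-q}{2}\, \mathbf{g}\mathbf{g}^T.$$
We have $D\mathbf{1} = (\mu + qn)\mathbf{1}$ and $D\mathbf{g} = \mu\mathbf{g}$, and the other eigenvalues of $D$ vanish. The matrix $R$ is symmetric with entries in $[-1,1]$. Its diagonal entries equal $-p$, and its entries above the diagonal are independent centered Bernoulli variables.

We use two standard inequalities. Weyl's inequality \cite[Corollary III.2.6]{bhatia} says that the $k$-th largest eigenvalues of $A$ and $D$ differ by at most $\|R\|$. Hoeffding's inequality \cite[Theorem 2]{hoeffding} says that if $S$ is a sum of at most $N$ independent centered random variables, each confined to an interval of length $L$, then
$$ \mathbb{P}(|S| > s) \leq 2\exp\left( -\frac{2s^2}{NL^2} \right) \qquad \mbox{for all}~s>0.$$

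\subsection{A Lemma.}
The bilinear form $\langle \mathbf{x}, R\mathbf{y} \rangle$ exhibits square-root cancellation even if $\mathbf{x}$ and $\mathbf{y}$ are allowed to depend on the edges at two vertices.

\begin{lemma}
Fix vertices $i,j$, possibly equal, and let $\mathbf{x}, \mathbf{y} \in [-1,1]^n$ be functions of the $i$-th and $j$-th rows of $A$. Then, for $t \geq 1$,
$$ \mathbb{P}\big( |\langle \mathbf{x}, R\mathbf{y} \rangle| > 6tn \big) \leq 2e^{-t^2}.$$
\end{lemma}

\begin{proof}
In $\sum_{k,l} x_k R_{kl} y_l$, the diagonal and the rows and columns numbered $i$ or $j$ contribute at most $5n \leq 5tn$ in absolute value. What remains is
$$ S = \sum_{\substack{k<l \\ k,l \notin \{i,j\}}} (x_k y_l + x_l y_k) R_{kl}.$$
Condition on rows $i$ and $j$ of $A$. This fixes the coefficients and does not change the joint law of the $R_{kl}$ appearing in $S$. Hoeffding's inequality with $N = n^2/2$ and $L=2$ gives $\mathbb{P}(|S| > tn) \leq 2e^{-t^2}$.
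\end{proof}

\subsection{Proof of the Main Theorem.}\label{ssec:main}
\begin{proof}
Let $\mathbf{a}_i$ and $\mathbf{r}_i$ be the $i$-th rows of $A$ and $R$. Apply the Lemma to the $1+n+n^2 \leq 2n^2$ pairs $(\mathbf{g},\mathbf{g})$, $(\mathbf{a}_i, \mathbf{g})$ and $(\mathbf{r}_i, \mathbf{r}_j)$. With probability at least $1 - 4n^2e^{-t^2}$ we have, for all $i,j$,
\begin{equation}\label{eq:event}
|\langle \mathbf{g}, R\mathbf{g} \rangle| \leq 6tn, \qquad |(AR\mathbf{g})_i| \leq 6tn, \qquad |(R^3)_{ij}| \leq 6tn.
\end{equation}
The rest of the argument is deterministic.\\

\textit{The gap.} Let $3\gamma = \min\{q, (p-q)/2\}$, so that all eigenvalues of $D$ except the second are at distance at least $3\gamma n$ from $\mu$. The last bound in \eqref{eq:event} gives $\|R\|^3 = \|R^3\| \leq 6tn^2$. Taking $c \leq \gamma^3/6$, we get $\|R\| \leq \gamma n$, and Weyl's inequality yields
\begin{equation}\label{eq:gap}
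|\lambda_2 - \mu| \leq \gamma n \qquad \mbox{and} \qquad |\lambda_k - \mu| \geq 2\gamma n \quad \mbox{for}~k \neq 2.
\end{equation}
In particular, $\lambda_2$ is simple and is the eigenvalue nearest to $\mu$.\\

\textit{The approximate eigenvector.} Put $\mathbf{w} = \mathbf{g}/\sqrt{n}$ and $\mathbf{u} = A\mathbf{w}/\mu = \mathbf{w} + R\mathbf{w}/\mu$. By \eqref{eq:key} and the first two bounds in \eqref{eq:event},
\begin{equation}\label{eq:residual}
\langle \mathbf{u}, \mathbf{w} \rangle = 1 + \frac{\langle \mathbf{g}, R\mathbf{g} \rangle}{\mu n} = 1 + \mathcal{O}(t/n), \qquad \|(A-\mu)\mathbf{u}\| = \frac{\|AR\mathbf{g}\|}{\mu\sqrt{n}} \lesssim t.
\end{equation}
Let $\mathbf{z}$ be the orthogonal projection of $\mathbf{u}$ onto the eigenspace of $\lambda_2$. If $\alpha_k$ are the coordinates of $\mathbf{u}$ in an orthonormal eigenbasis of $A$, then $\|(A-\mu)\mathbf{u}\|^2 = \sum_k (\lambda_k - \mu)^2 \alpha_k^2$. Hence \eqref{eq:gap} and \eqref{eq:residual} imply
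\begin{equation}\label{eq:close}
|\lambda_2 - \mu| \cdot \|\mathbf{u}\| \lesssim t \qquad \mbox{and} \qquad \|\mathbf{u} - \mathbf{z}\| \lesssim t/n.
\end{equation}

\textit{The scaling.} By \eqref{eq:residual} and \eqref{eq:close}, $\langle \mathbf{z}, \mathbf{w} \rangle = 1 + \mathcal{O}(t/n)$, which is at least $1/2$ if $c$ is small enough. Since $\|A\| \leq n$, we have $1/2 \leq \|\mathbf{z}\| \leq \|\mathbf{u}\| \leq n/\mu \lesssim 1$. Therefore $|\lambda_2 - \mu| \lesssim t$ and
$$ \mathbf{v_2} = \frac{\mathbf{z}}{\langle \mathbf{z}, \mathbf{w} \rangle} = \mathbf{u} + \mathcal{O}(t/n),$$
with the error measured in the Euclidean norm. Subtracting $\mathbf{w}$, we find
$$ \mathbf{e_2} = \frac{A\mathbf{g} - \mu\mathbf{g}}{\mu\sqrt{n}} + \mathcal{O}(t/n) = \frac{A\mathbf{g} - \lambda_2\mathbf{g}}{\mu\sqrt{n}} + \mathcal{O}(t/n).$$
As $\mu\sqrt{n} = (p-q)n^{3/2}/2$, this is the claimed expansion. Lastly, \eqref{eq:residual} shows that $\|\mathbf{u}\|^2 = \langle A\mathbf{u}, \mathbf{w} \rangle/\mu = 1 + \mathcal{O}(t/n)$. Thus $\|\mathbf{v_2}\| = 1 + \mathcal{O}(t/n)$, and rescaling $\mathbf{v_2}$ to unit length moves it by only $\mathcal{O}(t/n)$.
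\end{proof}

\subsection{Proof of the Corollary.}
\begin{proof}
Take $t = 2\sqrt{\log n}$. By the Theorem, $\mathbf{e_2} = R\mathbf{g}/(\mu\sqrt{n}) + \mathcal{O}(t/n)$ outside an event of probability $4n^{-2}$. Hoeffding's inequality with $N = n$ and $L=1$ gives $|(R\mathbf{g})_i| \leq 1 + t\sqrt{n}$ for all $i$ outside an event of probability $2ne^{-2t^2} \leq n^{-2}$. Together these yield $\|\mathbf{e_2}\|_\infty \lesssim t/n$.
\end{proof}

\subsection{Proof of the Proposition.}
\begin{proof}
Constants may now depend on $K$, and $n$ is large. For this lower bound only, we use that $\|R\| \leq C_0\sqrt{n}$ with probability at least $1 - 4e^{-n}$, where $C_0$ is universal (apply \cite[Corollary 4.4.8]{vershynin} to $R + p\,\mathrm{Id}$).

Suppose that this bound holds and that $\|\mathbf{error}\| \leq Kn^{-1+\varepsilon_0}$. Then $|\lambda_2 - \mu| \lesssim \sqrt{n}$ by Weyl's inequality, and the expansion gives $\|\mathbf{e_2}\| \lesssim n^{-1/2}$. Set
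$$ \mathbf{b} = \frac{\mathbf{1}}{\sqrt{n}}, \qquad \xi = \langle \mathbf{b}, A\mathbf{w} \rangle = \langle \mathbf{b}, R\mathbf{w} \rangle, \qquad \delta = \mu + qn - \lambda_2 \in (0,n).$$
The expansion also gives $\langle \mathbf{b}, \mathbf{v_2} \rangle = \xi/\mu + \mathcal{O}(n^{-1+\varepsilon_0})$, and so
$$ 0 = \langle \mathbf{b}, (A - \lambda_2)\mathbf{v_2} \rangle = \delta \langle \mathbf{b}, \mathbf{v_2} \rangle + \xi + \langle \mathbf{b}, R\mathbf{e_2} \rangle = \left(1 + \frac{\delta}{\mu}\right)\xi + \mathcal{O}(n^{\varepsilon_0}).$$
Hence $|\xi| \leq K'n^{\varepsilon_0}$ for some $K' = K'(p,q,K) > 0$. The failure probability is therefore at least $\mathbb{P}(|\xi| > K'n^{\varepsilon_0}) - 4e^{-n}$.

Now $\xi = 2(X-Y)/n$, where $X$ and $Y$ count the edges inside the two clusters. They are independent with law $\mathrm{Bin}(N,p)$, where $N = \binom{n/2}{2}$. For an integer $0<m<N$ and $s = m/N$, the value $m$ is a mode of $\mathrm{Bin}(N,s)$ and so has probability at least $1/(N+1)$ under that law. Using $\log x \leq x-1$, we obtain
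$$ \mathbb{P}(X = m) \geq \frac{1}{N+1} \left(\frac{p}{s}\right)^{m} \left(\frac{1-p}{1-s}\right)^{N-m} \geq \frac{1}{N+1} \exp\left( -\frac{(m-Np)^2}{Np(1-p)} \right).$$
It follows that the event $Y = \lfloor Np \rfloor$, $X = \lfloor Np \rfloor + \lceil K'n^{1+\varepsilon_0} \rceil$ has probability at least $\exp(-\mathcal{O}(n^{2\varepsilon_0}))$. On this event $\xi \geq 2K'n^{\varepsilon_0}$. Since $2\varepsilon_0 < 1$, the term $4e^{-n}$ is negligible in comparison.
\end{proof}

\end{document}
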